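\documentclass[11pt,a4paper]{scrartcl}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\zbin}{\zeta_{\mathrm{bin}}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
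\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{The Limits of Calibration in Structured Prediction: Asymptotic Optimality of Conditional Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work we determine how large the calibration function of a surrogate can be when one trained model must be decoded for several task losses, as in the framework of Nowak-Vila, Bach and Rudi. We show that, at equal scale, no surrogate improves on conditional random fields (CRFs) by more than a factor $1+o(1)$ as the entropy per output variable grows. The competitor may be non-convex, non-smooth and of any dimension, and may use any decoder. The result holds for each loss matrix separately: the only thing hidden from the competitor is how labels are grouped into the columns of the matrix. Over all bounded losses, the optimal normalized calibration function is asymptotically that of binary logistic regression divided by the logarithm of the number of labels. For graph matching, the Sinkhorn surrogate attains the same optimum. When the entropy per variable is small, CRFs lose at most a logarithmic factor, and on spanning trees they do lose it.
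\end{abstract}

\section{Introduction}

A structured predictor outputs objects such as tag sequences, parse trees or matchings, and is evaluated with a discrete loss $L$. Since $L$ is hard to minimize, one usually trains a score function with a surrogate loss $S$ and then decodes the scores. The \emph{calibration function} $\zeta$ \cite{bartlett,steinwart,osokin} measures the cost of this detour: an excess surrogate risk below $\zeta(\eps)$ at an input guarantees an excess task risk below $\eps$ there. At a given scale of $S$, one wants $\zeta$ to be as large as possible.

Nowak-Vila, Bach and Rudi \cite{nbr} analyzed this function for smooth convex surrogates that estimate the mean of a statistic $\phi$ of the label. These surrogates need the task loss only at inference time, so one model serves every loss that is affine in $\phi$. For conditional random fields (CRFs) \cite{lafferty}, they proposed a decoder based on marginals and proved a quadratic lower bound on $\zeta$. In the other direction, they showed that $\zeta(\eps)=O(\eps^2)$ for twice differentiable potentials, with a constant that depends on the surrogate. Later work clarified the exponent. It is at least two under various regularity assumptions \cite{frongillo,maogrowth,bao}, and equals one for surrogates tailored to a given loss, which may be polyhedral \cite{frongillo} or smooth \cite{cao,mohri}. These results leave open whether some other surrogate could serve the same losses as a CRF with a much larger calibration function.

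In this paper, we show that none can when the output variables carry many bits each, and we obtain the exact constant. Sec.~\ref{sec:setting} describes labels made of $n$ variables, and losses obtained by applying a fixed loss matrix $L$ to a grouping of the values of one variable. Sec.~\ref{sec:framework} defines the scale $\|S\|$ of a surrogate and the benchmark $\Lambda_L$, which is the calibration function of logistic regression for $L$ under the best decoder. Our main result (Thm.~\ref{th:each} and Cor.~\ref{cor:each}) states that, for every $L$ and all but finitely many $\eps$,
\[
\sup_{S}\ \min_{\text{groupings}}\ \frac{\zeta(\eps)}{\|S\|}
=(1+o(1))\,\frac{\Lambda_L(\eps)}{\log|\Y|}
\qquad\text{as }\frac{\log|\Y|}{n}\to\infty .
\]
The supremum runs over all surrogates, including those designed for $L$ and $\eps$. The CRF loss depends on neither and attains it asymptotically.

The proof, outlined in Sec.~\ref{sec:analysis}, rests on a geometric fact. On a large label space, any finite subset of a Kullback--Leibler ball has an approximate copy inside a low sublevel set of any surrogate (Thm.~\ref{th:embedding}). The same fact shows that CRFs with the decoder of \cite{nbr} are asymptotically minimax over all bounded losses (Thm.~\ref{th:minimax}). A companion bound holds for label spaces of every size (Thm.~\ref{th:general}).

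Finally, Sec.~\ref{sec:examples} treats specific methods and tasks. For graph matching, the optimum is attained without computing permanents (Prop.~\ref{prop:sinkhorn}). For trees, the answer depends on orientation: CRFs are asymptotically optimal on dependency trees, while on undirected spanning trees the quadratic surrogate beats them by a logarithmic factor (Prop.~\ref{prop:quadratic}).

\section{Setting}\label{sec:setting}

\subsection{Structured Labels and Affine Losses}

Labels are tuples $y=(y_1,\dots,y_n)$ in a set $\Y\subseteq\A_1\times\dots\times\A_n$, where the alphabets $\A_j$ are finite and $|\Y|\ge2$. The subset $\Y$ is arbitrary, so it may encode any hard constraints. Logarithms are natural, and
\[
\bar H=\frac{\log|\Y|}{n}
\]
is the \emph{entropy per variable}. We fix a statistic $\phi:\Y\to\R^r$ such that every indicator $1(y_j=a)$ is an affine function of $\phi(y)$. This holds whenever $\phi$ contains the unary features. We write $\mu(q)=\E_{Y\sim q}\phi(Y)$, and $\M=\operatorname{hull}(\phi(\Y))$ is the marginal polytope.

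A loss is a function $L:\Z\times\Y\to[0,1]$, where the finite output set $\Z$ may depend on the loss. Its risk and excess risk at $q\in\Prob(\Y)$ are
\[
\ell(z,q)=\E_{Y\sim q}L(z,Y),\qquad \delta\ell(z,q)=\ell(z,q)-\min_{z'\in\Z}\ell(z',q).
\]
We denote by $\LL(\phi)$ the class of losses for which every $L(z,\cdot)$ is an affine function of $\phi$. For such losses $\ell(z,q)$ depends only on $u=\mu(q)$, and we also write it $\ell(z,u)$.

Throughout, $\Delta_N=\Prob([N])$, $e_y$ is the point mass at $y$, $\Ent$ is the Shannon entropy, and $\TV$ is half the $\ell_1$ distance. The Kullback--Leibler divergence between Bernoulli laws is written $\kl(a\|b)$.

\subsection{Losses on Coarse Labels}

A model trained on fine labels is often used later for a coarser decision. Let $L:\Z\times[N]\to[0,1]$ be a loss on $N$ coarse labels. A \emph{grouping} is a pair $(j,\pi)$ with $j\in[n]$ and $\pi:\A_j\to[N]$. It defines the loss
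\[
L^{j,\pi}(z,y)=L(z,\pi(y_j)),
\]
which belongs to $\LL(\phi)$. We write $\pi q$ for the law of $\pi(Y_j)$ under $q$.

More generally, a Markov kernel $K$ from $\Y$ to $[N]$ is \emph{affine} if each $K(l|\cdot)$ is an affine function of $\phi$. Every kernel that depends on a single variable is affine. The image law $Kq$ then depends only on $u=\mu(q)$, and we also write it $Ku$. The loss $L^K(z,y)=\sum_lK(l|y)L(z,l)$ belongs to $\LL(\phi)$, and its excess risk at $q$ is that of $L$ at $Kq$.

\section{Surrogate Framework}\label{sec:framework}

\subsection{Calibration Function and Scale of a Surrogate}

A \emph{surrogate} is any function $S:\V\times\Y\to\R$ that is bounded below, where $\V$ is any non-empty set. Put
\[
s(v,q)=\E_{Y\sim q}S(v,Y),\qquad s^\star(q)=\inf_{v\in\V}s(v,q),\qquad \delta s(v,q)=s(v,q)-s^\star(q).
\]

\begin{definition}[Calibration function \cite{osokin,nbr}]
The calibration function of $S$ for the loss $L$ and the decoder $d:\V\to\Z$ is
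\[
\zeta_{S,L,d}(\eps)=\inf\{\delta s(v,q)\ :\ v\in\V,\ q\in\Prob(\Y),\ \delta\ell(d(v),q)\ge\eps\},
\]
with $\inf\varnothing=\infty$. We write $\zeta_{S,L}(\eps)=\sup_d\zeta_{S,L,d}(\eps)$.
\end{definition}

An upper bound on $\zeta_{S,L}$ applies to all decoders, even those tuned to $\eps$. It also bounds the convex envelope used to compare expected risks \cite[Thm.~4.2]{nbr}.

Multiplying $S$ by a positive constant multiplies $\zeta$ by that constant, so surrogates must be compared at equal scale. We measure scale with the generalized entropy of $S$, in the sense of DeGroot \cite{degroot}.

\begin{definition}[Scale]
Let $G(q)=s^\star(q)-\sum_yq(y)s^\star(e_y)$. The scale of $S$ is $\|S\|=G(q_{\mathrm{unif}})$, where $q_{\mathrm{unif}}$ is uniform on $\Y$.
\end{definition}

Thus $\|S\|$ is the excess surrogate risk of the best constant predictor when the label is uniform and determined by the input. The ratio $\zeta(\eps)/\|S\|$ expresses the required accuracy as a fraction of this initial error. Suprema of such ratios are taken over surrogates with $\|S\|>0$.

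\begin{remark}[On the choice of scale]
For a $\phi$-calibrated surrogate with potential $h$ in the sense of \cite{nbr}, we have $G(q)=\E_qh(\phi(Y))-h(\mu(q))$. Hence $\|S\|$ is at most the range of $h$ on $\M$, with equality for CRFs. The optimality of CRFs therefore persists if surrogates are normalized by the range of their potential.
\end{remark}

\subsection{The Logistic Benchmark}

For a loss $L$ on $N$ coarse labels, define
\begin{equation}\label{eq:Lambda}
\Lambda_L(\eps)=\inf_{p\in\Delta_N}\ \max_{z\in\Z}\ \inf\{\KL(b\|p)\ :\ b\in\Delta_N,\ \delta\ell(z,b)\ge\eps\}.
\end{equation}
Mixing $p$ with a weight $\alpha$ of the uniform law increases $\KL(b\|p)$ by at most $-\log(1-\alpha)$. The infimum may therefore be restricted to $p$ with full support, and $\Lambda_L$ is the function $\zeta_{S,L}$ of multinomial logistic regression. For the binary 0-1 loss and $\eps\in(0,1]$, it is the classical function
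\begin{equation}\label{eq:zbin}
\zbin(\eps)=\kl\Big(\frac{1+\eps}2\,\Big\|\,\frac12\Big)=\sum_{i\ge1}\frac{\eps^{2i}}{2i(2i-1)},
\qquad \frac{\eps^2}2\le\zbin(\eps)\le\eps^2\log2 .
\end{equation}

\begin{example}[Cost-sensitive binary classification]
If the two errors cost $c$ and $1-c$, and $\eps<\min(c,1-c)$, then $\Lambda_L(\eps)=\min_p\max_\pm\kl(c\pm\eps\|p)$. This is equivalent to $\eps^2/(2c(1-c))$ as $\eps\to0$.
\end{example}

\begin{definition}[KL domination]
A surrogate dominates KL if there is a map $\widehat u:\V\to\M$ such that $\delta s(v,q)\ge\KL(Kq\|K\widehat u(v))$ for all $v$, all $q$ and all affine kernels $K$.
\end{definition}

For such a surrogate, the \emph{plug-in decoder} of \cite{nbr} returns a minimizer of $\ell(\cdot,\widehat u(v))$. The CRF loss is $S(v,y)=-\log p_v(y)$, where $p_v(y)\propto\exp\langle v,\phi(y)\rangle$.

\begin{proposition}[Calibration of CRFs]\label{prop:crf}
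Let $S$ dominate KL and let $\eps\in(0,1]$.
\begin{itemize}
\item[(1)] For every loss $L$ on coarse labels and every affine kernel $K$, $\zeta_{S,L^K}(\eps)\ge\Lambda_L(\eps)$.
\item[(2)] For every $L\in\LL(\phi)$, the plug-in decoder satisfies $\zeta_{S,L,d}(\eps)\ge\zbin(\eps)$.
\end{itemize}
The CRF loss dominates KL with $\widehat u(v)=\mu(p_v)$. It has $\|S\|=\log|\Y|$ and $\inf_{L\in\LL(\phi)}\zeta_{S,L}(\eps)=\zbin(\eps)$.
\end{proposition}

The proof, in Appendix~\ref{app:logistic}, is a data-processing argument; see \cite{tan,maoce} for related multiclass bounds. After rescaling the loss, part (2) implies \cite[Prop.~5.2]{nbr}. The decoder in part (1) may depend on $\eps$.

\begin{tcolorbox}[colframe=black!25,colback=black!2]
\textbf{Summary.} Divided by its scale, a CRF guarantees $\Lambda_L(\eps)/\log|\Y|$ for every grouping of every loss $L$, and $\zbin(\eps)/\log|\Y|$ over the whole class $\LL(\phi)$. The next section shows that both values are asymptotically the best possible.
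\end{tcolorbox}

\section{Theoretical Analysis}\label{sec:analysis}

To bound $\zeta_{S,L}(\eps)$ from above, we look for one score $v$ that is nearly optimal for several distributions, such that every output is bad for at least one of them. No decoder can then succeed at $v$. The proofs for this section are in Appendices~\ref{app:splitting} to~\ref{app:upper}.

\subsection{Copies of Kullback--Leibler Balls in Arbitrary Surrogates}

The following theorem produces such a score. It involves neither a task loss nor a decoder.

\begin{theorem}[Embedding theorem]\label{th:embedding}
Let $(b_i)_{i\in I}$ be a finite family in $\Delta_N$ with all entries at least $\beta>0$. Suppose that $\max_i\KL(b_i\|p)\le R$ for some $p\in\Delta_N$ and $R>0$. Let $\eta\in(0,1)$ satisfy $\log(e/\eta)<\bar H$. Then, for every surrogate $S$ and every
\[
\tau>\frac{\|S\|\,R}{\log|\Y|-n\log(e/\eta)},
\]
there exist a score $v\in\V$, distributions $q_i\in\Prob(\Y)$, a grouping $(j,\pi)$ and an affine kernel $K$ such that, for all $i\in I$,
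\begin{equation}\label{eq:embedding}
\delta s(v,q_i)\le\tau,\qquad \TV(\pi q_i,b_i)\le\frac{N\eta}{\beta},\qquad \TV(Kq_i,b_i)\le\frac{N\eta D}{\beta},
\end{equation}
where $D=\max_{i,i'}\|b_i-b_{i'}\|_\infty$.
\end{theorem}

The idea is to compare two entropies. A distribution with a diffuse marginal can be written as a mixture of distributions $q_i$ that imitate the $b_i$. This splitting consumes at most $R$ nats of Shannon entropy. If no score is good for all the $q_i$, we would like it to consume about $\tau$ of the generalized entropy $G$. Starting from the uniform law, about $\log|\Y|/R$ splittings are possible, and only $\|S\|$ of generalized entropy is available.

The difficulty is that the drop in $G$ is an \emph{average} of the values $\delta s(v,q_i)$, while we need their \emph{maximum}. Bounding one by the other loses a factor of at least $|I|$. We instead let the grouping and the $q_i$ move with the mixture weights, and use Brouwer's theorem to find weights at which the two coincide.

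\subsection{Optimal Calibration for Each Loss}

\begin{theorem}[Upper bound for each loss]\label{th:each}
Let $L:\Z\times[N]\to[0,1]$ and $\eps,\gamma\in(0,1)$. Suppose that $\Lambda_L(\eps+\gamma)<\infty$ and $2\log(7N/\gamma)<\bar H$. Then every surrogate $S$ satisfies
\begin{equation}\label{eq:each}
\min_{(j,\pi)}\ \zeta_{S,L^{j,\pi}}(\eps)\ \le\ \frac{\|S\|\,\Lambda_L(\eps+\gamma)}{\log|\Y|-2n\log(7N/\gamma)} .
\end{equation}
\end{theorem}

The denominator does not depend on the number of outputs. Let $\mathcal E_L$ be the finite set of values $\max_l\,(L(z,l)-L(z',l))$, for $z,z'\in\Z$. The function $\Lambda_L$ is right-continuous outside $\mathcal E_L$, and Prop.~\ref{prop:crf} gives the following consequence.

\begin{corollary}[CRFs are optimal for each loss]\label{cor:each}
Fix $L$ and $\eps\in(0,1)\setminus\mathcal E_L$ with $\Lambda_L(\eps)<\infty$. Along any sequence of problems with $\bar H\to\infty$,
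\[
\sup_S\ \min_{(j,\pi)}\ \frac{\zeta_{S,L^{j,\pi}}(\eps)}{\|S\|}=(1+o(1))\,\frac{\Lambda_L(\eps)}{\log|\Y|},
\]
and the CRF loss attains the supremum up to a factor $1+o(1)$.
\end{corollary}

Knowing the loss matrix at training time thus brings no first-order gain, as long as the grouping is unknown. The order of the limits matters. For fixed $\Y$ there are finitely many groupings, so a sum of polyhedral surrogates, each with its own score, has linear calibration for all of them \cite{frongillo}. Cor.~\ref{cor:each} shows that this advantage disappears at a fixed accuracy as $\bar H$ grows.

\subsection{Optimal Calibration over All Affine Losses}

We now ask the surrogate to serve the entire class $\LL(\phi)$, as those of \cite{nbr} do. The best possible guarantee is
\[
\zeta^\star(\eps)=\sup_S\ \inf_{L\in\LL(\phi)}\ \frac{\zeta_{S,L}(\eps)}{\|S\|}.
\]
Here the convergence is uniform down to $\eps=0$.

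\begin{theorem}[Minimax calibration function]\label{th:minimax}
For every $\eps_0\in(0,1)$ there is a constant $C$ such that, if $\bar H\ge C$ and $0<\eps\le\eps_0$,
\[
\frac{\zbin(\eps)}{\log|\Y|}\ \le\ \zeta^\star(\eps)\ \le\ \Big(1+C\,\frac{\log\bar H}{\bar H}\Big)\frac{\zbin(\eps)}{\log|\Y|}.
\]
The left-hand side is the value achieved by CRFs with the plug-in decoder.
\end{theorem}

Without any condition on $\bar H$, we still control the order of magnitude.

\begin{theorem}[Label spaces of any size]\label{th:general}
For every $\Y$ and every $\eps\in(0,1]$,
\[
\frac{\eps^2}{2\log|\Y|}\ \le\ \zeta^\star(\eps)\ \le\ \frac{32\,\eps^2}{\log|\Y|}\,\log\max\Big\{8,\frac4{\bar H}\Big\}.
\]
\end{theorem}

In particular, CRFs are optimal up to a universal constant as soon as $\bar H\ge1/2$. Prop.~\ref{prop:quadratic} will show that the logarithmic factor is needed for small $\bar H$.

\paragraph{Comparison with related work.}
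The closest earlier result comes from online learning. Exponential weights are asymptotically optimal for prediction with $k$ experts \cite{cesa}. Together with the regret bound for mirror descent, this implies that a potential on $\Delta_k$ that is $1$-strongly convex for $\|\cdot\|_1$ has range at least $(1-o(1))\log k$; see \cite{srebro} for general norms. This limits the strong convexity bound of \cite[Thm.~4.4]{nbr}, and it anticipates the coefficient of $\eps^2$ in Thm.~\ref{th:minimax} when $n=1$. It does not bound the calibration function at a given $\eps$, and it does not apply to the groupings of a single loss, which require no strong convexity. Bao and Takatsu \cite{bao} bound the exponent of regret bounds for a broad class of proper losses in fixed dimension. Other distinctions of the logarithmic loss assume a data-processing axiom \cite{jiao}, or show that KL dominates certain Bregman divergences up to a constant \cite{painsky}. Scoring rules have also been optimized under a bound on their scale in mechanism design \cite{li}.

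Our proof borrows three ideas. The splitting of a diffuse distribution is the posterior matching step of feedback coding \cite{horstein,shayevitz}. Bounding the range of a convex function through successive splittings is the martingale method of Pisier \cite{pisier}. The fixed point plays the same role as in the existence of Nash equilibria \cite{nash}.

\section{Analysis of Existing Surrogate Methods}\label{sec:examples}

\subsection{Generic Losses: Quadratic Surrogate vs.\ CRFs}

The other generic method studied in \cite{nbr} is the quadratic surrogate \cite{ciliberto}. We write it $S(v,y)=\|v-\phi(y)\|_2^2$, with $v$ in the affine hull of $\M$, and put $\zeta_{\mathrm{quad}}(\eps)=\inf_{L\in\LL(\phi)}\zeta_{S,L}(\eps)/\|S\|$. The corresponding value for CRFs is always $\zbin(\eps)/\log|\Y|$.

\begin{proposition}[Quadratic surrogate]\label{prop:quadratic}
Let $\eps\in(0,1]$.
\begin{itemize}
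\item[(1)] If $\Y=[k]$ with $k$ even, then $\zeta_{\mathrm{quad}}(\eps)\le2\eps^2/k$ for every choice of $\phi$.
\item[(2)] If $\Y=\{0,1\}^n$ and $\phi(y)=y$, then $\zeta_{\mathrm{quad}}(\eps)\ge\eps^2/n$.
\item[(3)] If $\Y$ is the set of spanning trees of the complete graph on $m\ge4$ vertices, with the edge indicators as variables and as statistic, then
\[
\frac{\eps^2}{4(m-1)}\le\zeta_{\mathrm{quad}}(\eps)\le\zeta^\star(\eps)\le\frac{64\,\eps^2}{m-2}.
\]
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:quadratic}. In case (1), the quadratic surrogate is worse than a CRF by a factor of order at least $k/\log k$. In case (2), it is better by a factor of at least $2\log2$ as $\eps\to0$, so exact optimality of CRFs can fail when $\bar H$ stays bounded. In case (3), $\log|\Y|=(m-2)\log m$, so CRFs lose a factor of order $\log m$. The upper bound of Thm.~\ref{th:general} is then attained up to a constant.

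\subsection{Specific Problems}

\paragraph{Multiclass Classification.}
Here $n=1$, $\Y=[k]$ and $\bar H=\log k$, and the CRF is multinomial logistic regression. Call $S$ \emph{symmetric} if, for every score $v$ and permutation $\sigma$, some score $v'$ satisfies $S(v',\sigma(y))=S(v,y)$ for all $y$. The usual multiclass surrogates are symmetric. For them the upper bound holds even for one fixed, known grouping.

\begin{proposition}[Symmetric surrogates]\label{prop:symmetric}
Let $L$, $\eps$ and $\gamma$ be as in Thm.~\ref{th:each}. Suppose that every group of $\pi:[k]\to[N]$ has at least $k'$ labels, with $\log k'>2\log(7N/\gamma)$. Then every symmetric surrogate satisfies
\[
\zeta_{S,L^{1,\pi}}(\eps)\le\frac{\|S\|\,\Lambda_L(\eps+\gamma)}{\log k'-2\log(7N/\gamma)} .
\]
\end{proposition}

For groups of equal size, $\log k'=\log k-\log N$, and logistic regression again matches the bound asymptotically.

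\paragraph{Sequence Labeling.}
For $\Y=[k]^n$ we have $\bar H=\log k$, whatever the graph of the model. CRFs are minimax up to a universal constant for all $k\ge2$. They are minimax up to a factor $1+o(1)$ as $k\to\infty$, uniformly in the length $n$.

\paragraph{Dependency Parsing.}
Let $y_j$ be the head of word $j$ in a sentence of $n$ words with an additional root. There are $(n+1)^{n-1}$ trees, so $\bar H\sim\log n$. CRFs with arc features are asymptotically optimal as the sentence grows, in contrast with the undirected case.

\paragraph{Graph Matching.}
Here $\Y$ is the set of permutations of $[m]$, $n=m$, $\phi(y)$ is the permutation matrix and $\M$ is the set of doubly stochastic matrices. CRFs are asymptotically optimal because $\bar H\ge\log m-1$. However, their partition function is a permanent, whose exact evaluation is \#P-hard \cite{valiant}. The Sinkhorn surrogate, studied by Blondel \cite{blondel}, only requires matrix scaling:
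\[
S(v,y)=\max_{P\in\M}\Big\{\langle v,P\rangle-\sum_{j,a}P_{ja}\log P_{ja}\Big\}-\langle v,\phi(y)\rangle .
\]

\begin{proposition}[Optimality of the Sinkhorn surrogate]\label{prop:sinkhorn}
The Sinkhorn surrogate dominates KL and has $\|S\|=m\log m=(1+o(1))\log|\Y|$. It therefore attains the optimal values in Cor.~\ref{cor:each} and Thm.~\ref{th:minimax} up to a factor $1+o(1)$.
\end{proposition}

The potential is $(1/m)$-strongly convex for $\|\cdot\|_1$ \cite[Prop.~2]{blondel}, which gives a bound of order $\eps^2/m$ over $\LL(\phi)$. Prop.~\ref{prop:sinkhorn} improves this to $\zbin(\eps)\ge\eps^2/2$.

\begin{remark}[Hamming loss]\label{rk:hamming}
A particular loss can be easier than the worst case. For the Hamming loss between permutations, row-wise logistic regression with the plug-in decoder has calibration function exactly $m\,\zbin(\eps)$ (Appendix~\ref{app:logistic}). The bound $m^2\eps^2/8$ stated in \cite[Sec.~5.2]{nbr} exceeds this value for $m\ge6$. The discrepancy is the factor $1/m$ in the strong convexity constant.
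\end{remark}

\newpage
\appendix

\section*{Organization of the Appendix}
\begin{itemize}
\item[\textbf{A.}] \emph{Splittings and a Maximum Principle}
\item[\textbf{B.}] \emph{Proof of the Embedding Theorem}
\item[\textbf{C.}] \emph{Upper Bounds on the Calibration Function}
\item[\textbf{D.}] \emph{Conditional Random Fields and Graph Matching}
\item[\textbf{E.}] \emph{Quadratic Surrogate}
\end{itemize}

\section{Splittings and a Maximum Principle}\label{app:splitting}

In this section we reduce lower bounds on $G$ to a condition on a single splitting. The function $G$ is concave and vanishes at point masses, so it is non-negative.

\begin{lemma}\label{lem:continuity}
The function $s^\star$ is continuous on $\Prob(\Y)$. Hence so are $G$ and each $\delta s(v,\cdot)$.
\end{lemma}
\begin{proof}
As an infimum of linear functions, $s^\star$ is concave and upper semicontinuous. Fix $q$ and $\alpha\in(0,1)$. Every $q'$ close enough to $q$ satisfies $q'\ge(1-\alpha)q$ coordinatewise, so $q'=(1-\alpha)q+\alpha q''$ for a distribution $q''$. Then $s^\star(q')\ge(1-\alpha)s^\star(q)+\alpha\inf S$. Letting $\alpha\to0$ gives lower semicontinuity.
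\end{proof}

A \emph{splitting} of $q$ is a finite convex combination $q=\sum_i\lambda_iq_i$ of distributions. For a function $F$ on $\Prob(\Y)$, write $\gap(F)=F(q)-\sum_i\lambda_iF(q_i)$. Since $s(v,\cdot)$ is linear, every score $v$ satisfies
\begin{equation}\label{eq:gapG}
\sum_i\lambda_i\,\delta s(v,q_i)=\delta s(v,q)+\gap(G).
\end{equation}
We also have $\gap(G)\ge0$ and $\gap(\Ent)=\sum_i\lambda_i\KL(q_i\|q)$. To split $q$ \emph{along an event} of probability $x\in(0,1)$ is to condition on the event and on its complement. In that case,
\begin{equation}\label{eq:event}
\gap(\Ent)=x\log\frac1x+(1-x)\log\frac1{1-x}<x\log\frac ex .
\end{equation}

Let $W(q)\le n$ be the number of variables that are not almost surely constant under $q$. This function is lower semicontinuous and vanishes exactly at point masses. Components with positive weight are supported in the support of $q$, so $\gap(W)\ge0$ for every splitting.

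\begin{lemma}[Maximum principle]\label{lem:max}
Let $\kappa,w>0$. Suppose that every $q$ other than a point mass has a splitting with
\begin{equation}\label{eq:step}
\gap(G)>\kappa\,\big(\gap(\Ent)-w\gap(W)\big).
\end{equation}
Then $G(q)\ge\kappa(\Ent(q)-nw)$ for all $q$. In particular, $\|S\|\ge\kappa(\log|\Y|-nw)$.
\end{lemma}
\begin{proof}
The function $\Psi=\kappa(\Ent-wW)-G$ is upper semicontinuous, so it has a maximizer. Every splitting of a maximizer has $\gap(\Psi)\ge0$, whereas \eqref{eq:step} says that $\gap(\Psi)<0$. The maximizer is therefore a point mass, where $\Psi=0$. Hence $\Psi\le0$ everywhere.
\end{proof}

\section{Proof of the Embedding Theorem}\label{app:embedding}

We first construct one splitting of a distribution with a diffuse marginal. We keep the notation of Thm.~\ref{th:embedding}.

\begin{lemma}[Equalized splitting]\label{lem:split}
Suppose that every value of $y_j$ has probability less than $\eta$ under $q$, and let $v\in\V$. Then there exist a splitting $q=\sum_{i\in I}\lambda_iq_i$, a grouping $(j,\pi)$ and an affine kernel $K$ that satisfy the two total variation bounds in \eqref{eq:embedding}, and such that
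\[
\gap(\Ent)\le R,\qquad \max_{i\in I}\delta s(v,q_i)=\delta s(v,q)+\gap(G).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a splitting for every weight vector.}
Partition $[0,1)$ into half-open intervals $E_a$ of lengths $q(y_j=a)$, one for each value $a$ of positive probability. For $\lambda\in\Prob(I)$, put $p^\lambda=\sum_i\lambda_ib_i$. Its entries are at least $\beta$. Partition $[0,1)$ again into consecutive half-open intervals $C_1,\dots,C_N$ of lengths $p^\lambda(1),\dots,p^\lambda(N)$.

Let $g_i$ be the probability density on $[0,1)$ equal to $b_i(l)/p^\lambda(l)$ on $C_l$. Let $\bar g_i$ be the function obtained by averaging $g_i$ over each $E_a$. Define
\[
K(l|a)=\frac{|E_a\cap C_l|}{|E_a|},\qquad
q_i^\lambda(y)=q(y)\sum_{l=1}^NK(l|y_j)\,\frac{b_i(l)}{p^\lambda(l)} .
\]
Let $\pi(a)$ be the index of the interval $C_l$ containing the left endpoint of $E_a$. On values of probability zero, define $K$ and $\pi$ arbitrarily. The kernel $K$ depends only on $y_j$, so it is affine.

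The ratio $q_i^\lambda(y)/q(y)$ is the value of $\bar g_i$ on $E_{y_j}$, so $q_i^\lambda$ is a probability distribution. It is defined for every $i$, even when $\lambda_i=0$, and it is continuous in $\lambda$. Since $\sum_i\lambda_ig_i=1$, we have $\sum_i\lambda_iq_i^\lambda=q$.

\emph{Step 2: total variation.}
Let $B$ be the union of those $E_a$ that are not contained in a single $C_l$. There are at most $N-1$ of them, so $|B|\le N\eta$.

To sample from $q_i^\lambda$, draw $U$ with density $g_i$, find the interval $E_a$ containing $U$, and draw $Y$ from $q(\cdot\,|\,y_j=a)$. The index $l$ such that $U\in C_l$ has law $b_i$, and it equals $\pi(Y_j)$ unless $U\in B$. Since $g_i\le1/\beta$, we get $\TV(\pi q_i^\lambda,b_i)\le N\eta/\beta$.

Next, $(Kq_i^\lambda)(l)=\int_{C_l}\bar g_i$ and $b_i(l)=\int_{C_l}g_i$. The two densities agree outside $B$, and both are within $D/\beta$ of $1$. Hence
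\[
\TV(Kq_i^\lambda,b_i)\le\frac12\int_B|\bar g_i-g_i|\le\frac{N\eta D}{\beta}.
\]

\emph{Step 3: entropy.}
By Jensen's inequality,
\[
\KL(q_i^\lambda\|q)=\int\bar g_i\log\bar g_i\le\int g_i\log g_i=\KL(b_i\|p^\lambda).
\]
Therefore, for every $\lambda$,
\[
\gap(\Ent)\le\sum_i\lambda_i\KL(b_i\|p^\lambda)=\sum_i\lambda_i\KL(b_i\|p)-\KL(p^\lambda\|p)\le R .
\]

\emph{Step 4: choice of the weights.}
By Lemma~\ref{lem:continuity}, the map $\Gamma(\lambda)=(\delta s(v,q_i^\lambda))_{i\in I}$ is continuous. Let $\Pi$ be the Euclidean projection onto $\Prob(I)$. Brouwer's theorem gives $\lambda$ with $\lambda=\Pi(\lambda+\Gamma(\lambda))$. This means that $\langle\Gamma(\lambda),\lambda'-\lambda\rangle\le0$ for all $\lambda'\in\Prob(I)$, so
\[
\max_i\Gamma_i(\lambda)=\sum_i\lambda_i\Gamma_i(\lambda).
\]
Take $q_i=q_i^\lambda$ and apply \eqref{eq:gapG}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:embedding}]
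Suppose that \eqref{eq:embedding} cannot be satisfied. Put $w=\log(e/\eta)$ and choose $\kappa$ with
\[
\frac{\|S\|}{\log|\Y|-nw}<\kappa<\frac\tau R .
\]
We verify \eqref{eq:step}. Let $q$ not be a point mass, and pick a variable $y_j$ that is not constant under $q$.

Suppose first that some value of $y_j$ has probability $x\ge\eta$. Then $x<1$, and we split along this event. The variable becomes constant with probability at least $x$, so $\gap(W)\ge x$. By \eqref{eq:event}, $\gap(\Ent)<xw$. The right-hand side of \eqref{eq:step} is negative, so the inequality holds.

Otherwise, choose $v$ with $\delta s(v,q)\le\tau-\kappa R$ and apply Lemma~\ref{lem:split}. The total variation bounds hold, so our assumption forces $\max_i\delta s(v,q_i)>\tau$. Hence $\gap(G)>\kappa R\ge\kappa\gap(\Ent)$, which implies \eqref{eq:step}.

Lemma~\ref{lem:max} now gives $\|S\|\ge\kappa(\log|\Y|-nw)$, contradicting the choice of $\kappa$.
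\end{proof}

\section{Upper Bounds on the Calibration Function}\label{app:upper}

A \emph{witness at level $\tau$} for a loss is a score $v$ together with distributions $(q_z)_{z\in\Z}$ such that $\delta s(v,q_z)\le\tau$ and $\delta\ell(z,q_z)\ge\eps$ for all $z$. A witness implies $\zeta_{S,L}(\eps)\le\tau$, because the pair $(v,q_{d(v)})$ is feasible for any decoder $d$. We also use that, for a loss with values in $[0,1]$,
\begin{equation}\label{eq:lip}
|\delta\ell(z,b)-\delta\ell(z,b')|\le2\TV(b,b').
\end{equation}
Indeed, $\delta\ell(z,\cdot)$ is a maximum of linear forms with coefficients in $[-1,1]$.

\subsection{Groupings of a Fixed Loss}

\begin{proof}[Proof of Thm.~\ref{th:each}]
Let $R>\Lambda_L(\eps+\gamma)$. By \eqref{eq:Lambda}, there are $p$ and $(b_z)_{z\in\Z}$ with $\KL(b_z\|p)\le R$ and $\delta\ell(z,b_z)\ge\eps+\gamma$.

Mix $p$ and every $b_z$ with a weight $\gamma/4$ of the uniform law. By joint convexity, the divergences remain at most $R$. By \eqref{eq:lip}, the new $b_z$ satisfy $\delta\ell(z,b_z)\ge\eps+\gamma/2$. Their entries are at least $\beta=\gamma/(4N)$.

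Apply Thm.~\ref{th:embedding} with $\eta=\gamma^2/(16N^2)$. Then $N\eta/\beta=\gamma/4$, and $\log(e/\eta)\le2\log(7N/\gamma)$ because $16e<49$. A second use of \eqref{eq:lip} gives $\delta\ell(z,\pi q_z)\ge\eps$. Since $R$ can be taken arbitrarily close to $\Lambda_L(\eps+\gamma)$, for every $\tau$ above the right-hand side of \eqref{eq:each} some loss $L^{j,\pi}$ has a witness at level $\tau$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:each}]
We first check right-continuity. Let $R>\Lambda_L(\eps)$. Choose $p$ with full support and $(b_z)$ with $\KL(b_z\|p)<R$ and $\delta\ell(z,b_z)\ge\eps$. For each $z$, some $z'$ satisfies $\ell(z,b_z)-\ell(z',b_z)\ge\eps$. Since $\eps\notin\mathcal E_L$, some label $l$ has $L(z,l)-L(z',l)>\eps$.

Moving $b_z$ slightly towards $e_l$ makes $\delta\ell(z,b_z)>\eps$ and keeps $\KL(b_z\|p)<R$. As $\Z$ is finite, $\Lambda_L(\eps+\gamma)\le R$ for small $\gamma$.

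The upper bound follows from \eqref{eq:each} by letting $\bar H\to\infty$ and then $\gamma\to0$. The lower bound is Prop.~\ref{prop:crf}. Finally, $\Lambda_L(\eps)\ge\eps^2/2>0$, by choosing $z$ optimal at $p$ in \eqref{eq:Lambda} and using \eqref{eq:lip} and Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:symmetric}]
By symmetry, $s^\star$ and $G$ are invariant under permutations of the labels. Let $S'$ be the restriction of $S$ to the labels $[k']$. The uniform law on $[k]$ is an average of permuted copies of the uniform law on $[k']$, so concavity gives $\|S'\|\le\|S\|$.

Let $\tau$ exceed the claimed bound. The proof of Thm.~\ref{th:each}, applied to $S'$, gives a map $\pi':[k']\to[N]$ and a witness $(v,(q_z))$ at level $\tau$, supported on $[k']$. Every group of $\pi$ has at least $k'$ labels, so some permutation $\sigma$ of $[k]$ satisfies $\pi(\sigma(y))=\pi'(y)$ on $[k']$. The corresponding score $v'$ and the images of the $q_z$ under $\sigma$ form a witness at level $\tau$ for $L^{1,\pi}$.
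\end{proof}

\subsection{All Affine Losses}

The lower bounds in Thms.~\ref{th:minimax} and~\ref{th:general} follow from Prop.~\ref{prop:crf} and \eqref{eq:zbin}. We prove the upper bounds.

\begin{proof}[Proof of Thm.~\ref{th:minimax}]
Let $\alpha=1/\bar H$, with $\bar H$ large enough that $(1+\alpha)\eps_0\le(1+\eps_0)/2$. Put $\eps_1=(1+\alpha)\eps$. Let $L$ be the binary 0-1 loss, and let $b_z$ give probability $(1-\eps_1)/2$ to the label $z$, so that $\delta\ell(z,b_z)=\eps_1$. Apply Thm.~\ref{th:embedding} with $p$ uniform and
\[
R=\zbin(\eps_1),\quad \beta=\frac{1-\eps_1}2,\quad D=\eps_1,\quad \eta=\frac{\alpha(1-\eps_0)}{16(1+\alpha)} .
\]
Since $\log(e/\eta)=O(\log\bar H)$, its hypothesis holds for large $\bar H$. Using \eqref{eq:lip} and $1-\eps_1\ge(1-\eps_0)/2$, we obtain
\[
\delta\ell(z,Kq_z)\ge\eps_1-\frac{8\eta\eps_1}{1-\eps_1}\ge\eps_1\Big(1-\frac\alpha{1+\alpha}\Big)=\eps .
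\]
We thus have a witness for $L^K\in\LL(\phi)$, and
\[
\zeta^\star(\eps)\le\frac{\zbin((1+\alpha)\eps)}{\log|\Y|\,\big(1-\log(e/\eta)/\bar H\big)} .
\]
The series \eqref{eq:zbin} has non-negative coefficients, so $x\mapsto\log\zbin(e^x)$ is convex. Hence $\zbin((1+\alpha)\eps)/\zbin(\eps)$ is at most its value at $\eps_0$, which is $1+O(\alpha)$. All implied constants depend only on $\eps_0$.
\end{proof}

For the general bound we only use splittings along events.

\begin{lemma}\label{lem:event}
Let $\eps\in(0,1]$ and $\theta=\inf_{L\in\LL(\phi)}\zeta_{S,L}(\eps)$. Splitting along an event that depends on one variable and has probability $x\in(0,1/2]$ gives $\gap(G)\ge x\theta/(16\eps^2)$.
\end{lemma}
\begin{proof}
Let $F$ be the indicator of the event, and let $q_0,q_1$ be the conditional laws given $F=0$ and $F=1$. For $c\in[0,1]$, put $q_c=(1-c)q_0+cq_1$ and $g(c)=G(q_c)$.

For $c\in[\eps,1-\eps]$, consider the loss $L(0,y)=(1-c)F(y)$, $L(1,y)=c(1-F(y))$ in $\LL(\phi)$. Output $0$ has excess risk $\eps$ at $q_{c+\eps}$, and output $1$ has excess risk $\eps$ at $q_{c-\eps}$. By \eqref{eq:gapG},
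\[
\theta\le\inf_v\{\delta s(v,q_{c+\eps})+\delta s(v,q_{c-\eps})\}=2g(c)-g(c+\eps)-g(c-\eps).
\]
If $\eps\le1/2$, let $\nu=\lfloor1/(2\eps)\rfloor\ge1/(4\eps)$. Sum these inequalities over $c=1/2+i\eps$, $|i|<\nu$, with weights $\nu-|i|$. This gives
\[
2g(1/2)-g(1/2+\nu\eps)-g(1/2-\nu\eps)\ge\nu^2\theta .
\]
By concavity,
\begin{equation}\label{eq:mid}
2g(1/2)-g(0)-g(1)\ge\frac{\theta}{16\eps^2}.
\end{equation}
If $\eps>1/2$, apply the same two-point argument to $q_0$, $q_1$ and the 0-1 loss for $F$. It bounds the left-hand side of \eqref{eq:mid} below by $\theta$, so \eqref{eq:mid} still holds.

Finally, $\gap(G)=g(x)-(1-x)g(0)-xg(1)$ is concave in $x$ and vanishes at $0$. It is therefore at least $2x$ times its value at $1/2$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:general}]
We may assume $\theta>0$. Put $\omega=\min\{1/8,\bar H/4\}$ and $w=2\omega$. Let $y_j$ be non-constant under $q$. We claim that some event depending on $y_j$ has probability $x\in(0,1/2]$ and satisfies
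\begin{equation}\label{eq:claim}
\gap(\Ent)-w\gap(W)\le x\log(1/\omega).
\end{equation}

If a value $a$ has probability at least $1/2$, take the event $y_j\ne a$. Then $\gap(W)\ge1/2$. The concave function $x\log(e/x)$ lies below its tangent at $\omega$, which is $\omega+x\log(1/\omega)$. Thus \eqref{eq:event} gives \eqref{eq:claim}.

Otherwise, some set of values has probability $x\in[1/3,1/2]$. Indeed, either a single value does, or we add values until the total lies in $[1/3,2/3]$ and take the complement if needed. Then $\gap(\Ent)\le\log2\le x\log8$, which gives \eqref{eq:claim}.

By Lemma~\ref{lem:event}, condition \eqref{eq:step} holds for every positive $\kappa<\theta/(16\eps^2\log(1/\omega))$. Since $nw\le\frac12\log|\Y|$, Lemma~\ref{lem:max} yields $\theta\log|\Y|\le32\eps^2\log(1/\omega)\|S\|$.
\end{proof}

\section{Conditional Random Fields and Graph Matching}\label{app:logistic}

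\begin{proof}[Proof of Prop.~\ref{prop:crf}]
For (1), decode $v$ to an output attaining the maximum in \eqref{eq:Lambda} at $p=K\widehat u(v)$. If its excess risk at $q$ is at least $\eps$, then $\delta s(v,q)\ge\KL(Kq\|p)\ge\Lambda_L(\eps)$.

For (2), let $z$ be the plug-in output, suppose that $\delta\ell(z,q)\ge\eps$, and let $z'$ be optimal at $q$. Define a binary affine kernel by $K(1|y)=(1+L(z,y)-L(z',y))/2$. Then $(Kq)(1)\ge(1+\eps)/2$ and $(K\widehat u(v))(1)\le1/2$. The divergence between these laws is at least $\zbin(\eps)$.

Now let $S$ be the CRF loss, let $K$ be an affine kernel and let $\xi\in\R^N$. The function $f(y)=\sum_lK(l|y)\xi_l$ equals $\langle v',\phi(y)\rangle$ plus a constant, for some $v'$. Hence
\[
\delta s(v,q)\ge s(v,q)-s(v+v',q)=\E_qf-\log\E_{p_v}e^f\ge\langle Kq,\xi\rangle-\log\langle Kp_v,e^\xi\rangle,
\]
where the last step is Jensen's inequality. The supremum over $\xi$ is $\KL(Kq\|Kp_v)$, which proves KL domination.

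The function $y'\mapsto\sum_j1(y_j'=y_j)$ is affine in $\phi$ and has $y$ as its unique maximizer. Thus $p_v$ can approach $e_y$, and $s^\star(e_y)=0$. Gibbs' inequality gives $s^\star(q)\ge\Ent(q)$, with equality at $q_{\mathrm{unif}}=p_0$. Hence $\|S\|=\log|\Y|$ and $\delta s(v,q)\le\KL(q\|p_v)$.

Finally, take a non-constant indicator $F(y)=1(y_j=a)$. Since $F$ is affine in $\phi$, some $v$ has $p_v(F=1)=1/2$. The distributions $q_\pm=p_v\cdot(1\pm\eps(2F-1))$ satisfy $\KL(q_\pm\|p_v)=\zbin(\eps)$. They form a witness at that level for the 0-1 loss for $F$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:sinkhorn}]
Let $Q=\widehat u(v)$ be the maximizer in the definition of $S$. It has positive entries, of the form $Q_{ja}=\exp(v_{ja}+x_j+x'_a)$. With $P=\mu(q)$, Fenchel duality gives $s^\star(q)=-\sum_{j,a}P_{ja}\log P_{ja}$. Hence $\|S\|=m\log m$ and
\[
\delta s(v,q)=\sum_{j,a}f(P_{ja},Q_{ja}),\qquad f(x,x')=x\log\frac x{x'}-x+x' .
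\]
The function $f$ is non-negative, convex and positively homogeneous.

Every non-negative affine function on $\M$ can be written $\langle T,\cdot\rangle$ with $T\ge0$ entrywise. To see this, first write it as $\langle T',\cdot\rangle$, using that the entries of a doubly stochastic matrix sum to $m$. Let $c\ge0$ be its minimum on $\M$. Duality for the assignment problem gives numbers $t_j,t'_a$ with $T'_{ja}\ge t_j+t'_a$ and $\sum_jt_j+\sum_at'_a=c$. Take $T_{ja}=T'_{ja}-t_j-t'_a+c/m$.

For an affine kernel $K$, we can thus write $K(l|y)=\langle T^l,\phi(y)\rangle$ with $T^l\ge0$. Every entry $(j,a)$ belongs to some permutation $y$, and $\sum_lK(l|y)=1$. Hence $\sum_lT^l_{ja}\le1$, and
\[
\delta s(v,q)\ge\sum_l\sum_{j,a}T^l_{ja}f(P_{ja},Q_{ja})\ge\sum_lf(\langle T^l,P\rangle,\langle T^l,Q\rangle)=\KL(KP\|KQ).
\]
The remaining claims follow from Prop.~\ref{prop:crf} and $m\log m-m\le\log m!\le m\log m$.
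\end{proof}

\begin{proof}[Proof of Remark~\ref{rk:hamming}]
Row-wise logistic regression has $\delta s(v,q)=\sum_j\KL(P_j\|Q_j)$, where $P=\mu(q)$ and $Q$ is the predicted row-stochastic matrix. Let $z$ be the decoded permutation, with excess risk at least $\eps$, and let $z'$ be optimal at $q$.

Let $x_j$ and $x'_j$ be the means of $a\mapsto(1+1(a=z'_j)-1(a=z_j))/2$ under $P_j$ and $Q_j$. The average of the $x_j$ is at least $(1+\eps)/2$, and the average of the $x'_j$ is at most $1/2$. Data processing and joint convexity give $\delta s(v,q)\ge\sum_j\kl(x_j\|x'_j)\ge m\zbin(\eps)$.

For the converse, let $y$ and $y'$ differ by an $m$-cycle. Let $Q$ be $(\phi(y)+\phi(y'))/2$ mixed with a weight $\alpha\in(0,1)$ of the uniform matrix. The only permutations contained in the union of $y$ and $y'$ are these two, so the decoder returns one of them. Give it probability $(1-\eps)/2$, and give the other probability $(1+\eps)/2$. The excess risk is $\eps$, and $\delta s\to m\zbin(\eps)$ as $\alpha\to0$.
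\end{proof}

\section{Quadratic Surrogate}\label{app:quadratic}

\begin{proof}[Proof of Prop.~\ref{prop:quadratic}]
We have $\delta s(v,q)=\|v-\mu(q)\|_2^2$, and $\|S\|$ is the total variance of $\phi$ under the uniform law.

(1) Let $\xi_1,\dots,\xi_{k/2}$ be independent uniform signs. Define $q_\pm(2i)=(1\pm\eps\xi_i)/k$ and $q_\pm(2i-1)=(1\mp\eps\xi_i)/k$. The labels favored by $q_+$ have total probability $(1\pm\eps)/2$ under $q_\pm$. With $v=\mu(q_{\mathrm{unif}})$, we obtain a witness for a binary 0-1 loss at level
\[
\frac{\eps^2}{k^2}\Big\|\sum_i\xi_i\big(\phi(2i)-\phi(2i-1)\big)\Big\|_2^2 .
\]
The expectation of this level is at most $2\eps^2k^{-2}\sum_y\|\phi(y)-v\|_2^2=2\eps^2\|S\|/k$. Some choice of signs therefore gives the claim.

For (2) and (3), write $\operatorname{osc}(a)=\max_y\langle a,\phi(y)\rangle-\min_y\langle a,\phi(y)\rangle$. We will show that
\begin{equation}\label{eq:osc}
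\langle a,u\rangle\le\operatorname{osc}(a)\,\|u\|_2\quad\text{for all $a$ and all $u$ parallel to the affine hull of $\M$.}
\end{equation}
Decode $v$ to a minimizer $z$ of $\ell(\cdot,v)$, with $\ell$ extended affinely, and let $z'$ be optimal at $q$. The affine function $\ell(z,\cdot)-\ell(z',\cdot)$ has oscillation at most $2$ and is non-positive at $v$. Thus \eqref{eq:osc} gives $\delta\ell(z,q)\le2\|\mu(q)-v\|_2$, and so $\zeta_{S,L}(\eps)\ge\eps^2/4$.

(2) Here $\operatorname{osc}(a)=\|a\|_1$, which gives \eqref{eq:osc}, and $\|S\|=n/4$.

(3) The entries of $u$ sum to zero and all trees have $m-1$ edges, so we may add a constant to $a$ and assume $a\ge0$. Let $A_t$ be the set of edges on which $a$ exceeds $t$. Let $\rk(A)$ be the size of a largest forest in an edge set $A$. The greedy algorithms for maximum and minimum spanning trees give
\[
\operatorname{osc}(a)=\int_0^\infty\big(\rk(A_t)+\rk(A_t^c)-(m-1)\big)\,dt .
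\]
A graph or its complement is connected, so one of $A_t$ and $A_t^c$ has rank $m-1$. Call the other one $B_t$. The integrand equals $\rk(B_t)$, and $|B_t|\le\rk(B_t)(\rk(B_t)+1)/2\le\rk(B_t)^2$. Writing $u(A)$ for the sum of $u$ over $A$, we get
\[
\langle a,u\rangle=\int_0^\infty u(A_t)\,dt\le\int_0^\infty|u(B_t)|\,dt\le\|u\|_2\int_0^\infty\rk(B_t)\,dt ,
\]
which is \eqref{eq:osc}. Since $\|S\|\le\max_y\|\phi(y)\|_2^2=m-1$, the lower bound follows.

For the upper bound, apply Thm.~\ref{th:general} with $n=m(m-1)/2$ and $\log|\Y|=(m-2)\log m$, noting that $\max\{8,4/\bar H\}\le m^2$ for $m\ge4$.
\end{proof}

\end{document}
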